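# Sharp limits on temporal interaction order in SNAP quantum reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bosonic reservoir with selective number-dependent arbitrary phase (SNAP) encoding and passive memory couples at most two input times when only first and second moments are measured. We determine how far higher-order observations can raise this number. We consider continuous operation with $m$ memory modes, input states of finite Fock support, independent uniform inputs, and linear readouts of exact expectation values. For every SNAP encoding, a generic hopping chain recovers every encoded Fourier function of any $m-1$ past inputs, however old, with an error that vanishes as the moment order grows. For nondegenerate spectra on at least four levels, this number is optimal, and every set of $m+1$ inputs carries an encoded task that is orthogonal to all observables. If the encoding and the chain may be designed, the threshold becomes exactly $2m$. A single reservoir then approximates a prescribed continuous function of $2m$ inputs uniformly over all delays. In contrast, for every fixed reservoir of this type, the mean capacity for centered interactions of $2m+1$ inputs tends to zero as the window grows. The constructions concern representability and are not claimed to be efficient in measurement shots.

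## 1 Introduction

Quantum reservoir computing feeds a time series into a fixed quantum system and trains a linear readout of its observables [1]. The information processing capacity of such a device is bounded by the number of features supplied to the readout [2]. An oscillator has infinitely many independent observables, so this bound says nothing about the limits of a bosonic memory itself. The universality of Gaussian networks does not settle the question either, because the network and a polynomial readout are chosen for each task [3].

Zhang, Wu, Gao and Wang [4] recently identified the history functions generated by SNAP encoding [5], hopping, and moments of order at most two. They show that $m\ge L$ modes started in vacuum realize all their candidate functions on a window of $L$ inputs. They also exhibit a three-time product that their readout cannot detect, and they propose higher-order observations as a remedy. Other structural results concern the frequencies supplied by an encoding [6], the capacity of a linear reservoir at one delay [7], and the dependence of optical moments on encoding features [8]. Soh bounds the rank of the bilinear kernels of a Gaussian reservoir by twice its mode number, at fixed readout degree [9]. Sampling noise imposes separate limits [10, 11]. These works do not determine which interactions a given number of modes supports at all delays when every observable is available.

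Here we answer this question for the architecture of Ref. [4], with finite Fock support and independent inputs. For nondegenerate spectra on at least four levels, we give a necessary and sufficient condition for all encoded functions of a set of past inputs to be readable. A generic chain satisfies it exactly for sets of at most $m-1$ inputs. Three modes are then necessary and sufficient for the entire infinite-history candidate space of Ref. [4], provided the moment order is unrestricted. We also optimize over encodings and chains, and show that the largest interaction order that can be approximated at all delays is $2m$.

The proofs use the standard normally ordered generating function [12]. Its coefficients involve products of linear forms, whose relation to matroids is studied in zonotopal algebra [13, 14]. The limit in Theorem 1 follows the geometry of the closure of a linear space in a product of projective lines [15], and the designed memory is a Laguerre filter [16]. The additional ingredient is a property of SNAP encoding: the population of the highest Fock level does not depend on the input. This lets the readout suppress the influence of unwanted inputs without storing them.

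## 2 History functions readable from all observables

### 2.1 Model and readable space

Write $u_k$ for the input of age $k\ge0$. Unless stated otherwise, the inputs are independent and uniform on $[-1,1]$. A *SNAP encoding* prepares each input in a fresh mode in the state

$$|\psi(u)\rangle=\sum_{n=0}^{D}c_ne^{i\lambda_nu}|n\rangle,\qquad c_D\neq0,\quad D\ge1 .$$

Its input moments are $M_{pq}(u)=\langle\hat a^{\dagger p}\hat a^q\rangle$ for $0\le p,q\le D$. Their complex span $\mathcal F$ is the encoding Fourier space of Ref. [4]. For a finite set $K$ of ages, $\mathcal F_K$ denotes the span of the products $\prod_{k\in K}f_k(u_k)$ with $f_k\in\mathcal F$.

We call the encoding *nondegenerate* if all $c_n$ are nonzero and the gaps $\lambda_n-\lambda_j$, $n\ne j$, are distinct. The encodings with $\beta=1.02$ and $\beta=3$ in Ref. [4] are nondegenerate and have $D=7$.

A *passive memory* has $m$ modes and the update $\hat{\boldsymbol r}_t=A\hat{\boldsymbol r}_{t-1}+b\hat a_t$, possibly with additional fresh vacuum ports. We require $\operatorname{spr}(A)<1$. The response to age $k$ is $v_k=A^kb$. In a *hopping chain*,

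$$e^{-i\tau\mathsf h}=\begin{pmatrix}*&*\\ b&A\end{pmatrix},$$

where $\mathsf h$ is tridiagonal with zero diagonal and real couplings $g_0,\dots,g_{m-1}$.

Let $\mathcal S$ be the $L^2$ closure of the span of all normally ordered moments of the stationary memory state, including the constant. A function is *readable* if it belongs to $\mathcal S$. This means that its optimal error tends to zero as the moment order grows, with the reservoir fixed. We use complex spans. They are closed under conjugation, so real targets have real projections. The capacity of a centered target of unit variance is $C(Y)=\|\Pi_{\mathcal S}Y\|_2^2$.

**Lemma 1. Completeness of the moments.** Consider a passive memory and any continuous family of input states on levels $0,\dots,D$. For $\xi,\eta\in\mathbb C^m$, put

$$\varphi(u;z,w)=\sum_{p,q=0}^{D}M_{pq}(u)\frac{z^pw^q}{p!\,q!},\qquad z_k=\xi^\top\bar v_k,\qquad w_k=\eta^\top v_k. \tag{1}$$

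The moments of the memory are generated by

$$\Phi(\xi,\eta)=\big\langle e^{\xi^\top\hat{\boldsymbol r}^\dagger}e^{\eta^\top\hat{\boldsymbol r}}\big\rangle=\prod_{k\ge0}\varphi(u_k;z_k,w_k). \tag{2}$$

The space $\mathcal S$ is the closed span of the history functions $\Phi(\xi,\eta)$, and it contains the expectation value of every bounded memory observable. For $f\in\mathcal S$ and finite $K$, the conditional mean $\mathbb E[f\mid u_K]$ lies in $\mathcal F_K$.

An obstruction for $\mathcal S$ therefore applies to linear readouts of the outcome probabilities of any measurement on the memory (Appendix A.1).

### 2.2 Responses of hopping chains

We say that a memory is in *general position* if its responses at any $m$ distinct ages are linearly independent.

**Lemma 2. Generic and designed chains.**

(a) For any nonzero couplings, all but countably many $\tau$ give a stable chain in general position. For any fixed $\tau>0$, so do almost all couplings.

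(b) For every $0<\varrho<1$, there is a chain for which $v_0,\dots,v_{m-1}$ are independent and $A$ is similar to one Jordan block with eigenvalue $\varrho$.

Thus all constructions below use the Hamiltonian of Ref. [4] without additional terms (Appendix A.2).

## 3 Recall by a fixed reservoir

### 3.1 A criterion for readability

**Theorem 1. Readable sets of ages.** Fix a SNAP encoding, a passive memory, and a finite set $K$ of ages. Consider the following condition.

> **(R)** The vectors $v_k$, $k\in K$, are linearly independent, and their span contains no nonzero $v_j$ with $j\notin K$.

(a) If (R) holds, then $\mathcal F_K\subseteq\mathcal S$.

(b) If the encoding is nondegenerate and $D\ge3$, then (R) is also necessary. If, in addition, the vectors $v_k$, $k\in K$, are dependent, then $\mathcal F_K$ contains a real centered target of unit variance with capacity zero.

The readout in part (a) uses a memory direction that receives nothing from the ages in $K$. Giving a large weight to excitations in this direction selects the top Fock level of the other recent inputs, and the probability of that level is input independent. Some unwanted dependence remains, but it moves to older ages as the weight increases and can be averaged away. Appendices A.3 and A.4 give the proof.

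**Corollary 1. The threshold for a given encoding.** Fix a SNAP encoding and a passive memory in general position. If $|K|\le m-1$, every square-integrable target $Y$ depending only on $u_K$ satisfies

$$\Pi_{\mathcal S}Y=\Pi_{\mathcal F_K}Y .$$

For a nondegenerate encoding with $D\ge3$, the inclusion $\mathcal F_K\subseteq\mathcal S$ holds if and only if $|K|\le m-1$. For such an encoding, no passive memory with $m$ modes achieves the inclusion for all sets of $m$ ages. Moreover, for every such memory, each set of $m+1$ ages carries a target in $\mathcal F_K$ of capacity zero.

Below the threshold, the capacity depends on the encoding alone and does not decrease with the delays. In particular, two modes in general position reach the limit set by the encoding at every single delay, which is the analogue of the upper bound in Ref. [7]. This is consistent with fading memory, since each fixed finite-order readout still forgets the distant past.

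With the encodings of Ref. [4], a generic six-mode chain reads all encoded functions of any five inputs. It misses an encoded function of any six inputs, and it is completely blind to an encoded function of any seven.

### 3.2 Modes required for the candidate space

Write $\mu=M_{01}$ and $\zeta=M_{02}$. The candidate space $\mathcal D_\infty$ of Ref. [4] is the closed span of the constant, the real and imaginary parts of $\mu(u_k)$ and $\zeta(u_k)$, and the products of components of $\mu$ at two distinct ages.

**Corollary 2. Three modes are necessary and sufficient.** For every SNAP encoding, a passive memory in general position with $m\ge3$ satisfies $\mathcal D_\infty\subseteq\mathcal S$. For a nondegenerate encoding with $D\ge3$, this inclusion fails for every passive memory with $m\le2$.

With three generic modes and unrestricted moment order, the optimal risk of every target is therefore at most $\sigma_{\rm irr}^2+\varepsilon_{\rm cand}^2$, in the notation of Ref. [4]. The alignment term disappears without resetting the memory or limiting the history length.

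### 3.3 The role of the encoding

The positive part of Theorem 1 is not a general property of encodings on finitely many levels. Supplying more input functions can destroy it.

**Proposition 1. Informationally complete encodings.** Replace SNAP encoding by a continuous family of states on levels $0,\dots,D$ whose $(D+1)^2$ moments $M_{pq}$ are linearly independent functions. For a passive memory in general position, every readable function of finitely many inputs is constant.

Appendix A.4 proves this proposition and both corollaries.

## 4 Maximal interaction order

We now allow a small error and let the reservoir be designed. The reservoir must be chosen before the delays are specified.

**Theorem 2. Capacity on a window.** Consider any passive memory with $m$ modes and any continuous encoding on levels $0,\dots,D$. Every orthonormal family $(e_i)$ of functions of the last $L$ inputs satisfies

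$$\sum_i\|\Pi_{\mathcal S}e_i\|_2^2\le\binom{DL+m}{m}^2 . \tag{3}$$

This dimension count, in the spirit of Ref. [2], replaces the number of measured features by a quantity of order $L^{2m}$ (Appendix A.5). The next theorem shows that a hopping chain attains the exponent.

**Theorem 3. Uniform approximation at all delays.** Fix $m\ge1$ and $\varepsilon>0$.

(a) For every SNAP encoding, there is an $m$-mode hopping chain such that, for every set $K$ of $m$ ages and every $f\in\mathcal F_K$, some moment readout differs from $f$ by at most $\varepsilon\|f\|_2$.

(b) For every continuous $F$ on $[-1,1]^{2m}$, there are a SNAP encoding of finite support and an $m$-mode hopping chain such that, for all $k_1<\dots<k_{2m}$, some moment readout differs from $F(u_{k_1},\dots,u_{k_{2m}})$ by at most $\varepsilon$.

Both error bounds hold for every input history in $[-1,1]$. If all target ages are below $L$, moments of order at most $2DL$ suffice.

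The factor two arises because the creation and annihilation operators in a moment can address different sets of $m$ ages (Appendix A.6).

**Corollary 3. The threshold over all encodings.** Let $F\in L^2([-1,1]^s)$ be real, of unit norm, and of zero mean in each variable separately. With the supremum taken over finite-support SNAP encodings and passive memories with $m$ modes,

$$\sup\ \inf_{k_1<\dots<k_s}C\big(F(u_{k_1},\dots,u_{k_s})\big)=\begin{cases}1,&s\le2m,\\0,&s\ge2m+1.\end{cases}$$

For $s\ge2m+1$ and fixed $D$, the mean capacity over all choices of ages below $L$ is $O(L^{2m-s})$.

The three-time product used as a counterexample in Ref. [4] illustrates the threshold. Two designed modes approximate it at all triples of delays. With one mode, its mean capacity over triples in the last $L$ inputs is at most $(DL+1)^2/\binom L3$, whatever is measured.

## 5 Conclusion and Discussion

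Once all observables are available, the number of passive modes fixes how many inputs can interact at arbitrary delays. For a nondegenerate encoding on at least four levels, the threshold is $m-1$ for vanishing error and $m$ for arbitrarily small error with a designed chain. It is $2m$ when the encoding can also be designed. Increasing the moment order cannot improve these numbers.

The results have three main restrictions. First, they concern linear readouts of exact expectation values. Theorem 1 gives no convergence rate, the weights in Theorem 3 can be very large, and nonlinear functions of separately estimated moments are not covered. Second, the input support is finite, and Eq. (3) weakens if $D$ grows with the window. Third, all results on readability and capacity assume independent inputs, whereas the uniform bounds in Theorem 3 do not.

Theorem 1 decides when an entire space $\mathcal F_K$ is readable. It remains open to classify the individual finite-history functions that are readable when (R) fails.

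## Appendix A. Derivations and proofs

Stability gives $\|v_k\|\le Cr^k$ for some $r<1$. Constants denoted by $C$ may change between occurrences.

### A.1 Generating function and conditional means

We prove Lemma 1. After $L$ inputs from vacuum, the memory operator is $\sum_{k<L}v_k\hat a_{(k)}$ plus annihilation operators of vacuum modes. The input modes are in a product state, so the generating function is

$$\Phi_L=\prod_{k<L}\varphi(u_k;z_k,w_k).$$

On bounded sets, $|\varphi(u;z,w)-1|\le C(|z|+|w|)$. Hence $\Phi_L\to\Phi$ uniformly in the history and locally uniformly in $(\xi,\eta)$.

By Cauchy's estimates, every moment converges and is bounded uniformly in $L$. The bound on the mean photon number makes the states precompact in trace norm. Their Weyl characteristic functions $e^{-\|\xi\|^2/2}\Phi_L(\xi,-\bar\xi)$ converge, so the states have a unique limit $\hat\rho$. The bounds on higher moments show that the moments of $\hat\rho$ are the limiting moments. This proves Eq. (2).

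For $g\in L^2$, the function $\mathbb E[g\Phi(\xi,\eta)]$ is entire. Its Taylor coefficients are, up to factorials, the pairings of $g$ with the moments. The two families thus have the same annihilator and the same closed span.

If $g$ belongs to this annihilator, the trace-class operator $\mathbb E[g\hat\rho]$ has zero Weyl characteristic function and therefore vanishes. Then $g$ annihilates $\operatorname{Tr}(\hat O\hat\rho)$ for every bounded $\hat O$, so these functions lie in $\mathcal S$.

Finally, independence makes $\mathbb E[\Phi\mid u_K]$ a constant multiple of $\prod_{k\in K}\varphi(u_k;z_k,w_k)\in\mathcal F_K$. Conditional expectation is continuous and $\mathcal F_K$ is finite dimensional, which gives the last assertion. ∎

### A.2 General position and chain synthesis

We prove Lemma 2.

**Part (a).** Let $\Pi$ project out site $0$. Then $v_k=(\Pi e^{-i\tau\mathsf h})^{k+1}e_0$. Reaching site $j$ takes at least $j$ hops, and at least one hop must occur in the first step. Expanding in $\tau$ gives

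$$(v_k)_j=(-i\tau)^jg_0\cdots g_{j-1}\frac{(k+1)^j-k^j}{j!}+O(\tau^{j+1}).$$

The polynomials $(k+1)^j-k^j$, $1\le j\le m$, have degrees $0,\dots,m-1$. For distinct ages, the coefficient of $\tau^{m(m+1)/2}$ in $\det[v_{k_1},\dots,v_{k_m}]$ is therefore a nonzero multiple of their Vandermonde determinant.

Each such determinant is an entire function of $\tau g_0,\dots,\tau g_{m-1}$. For fixed nonzero couplings it has countably many zeros in $\tau$. For fixed $\tau>0$ it vanishes on a null set of couplings. There are countably many choices of ages, so general position holds as claimed.

To check stability, recall that $AA^\dagger+bb^\dagger=I$, so $A$ is a contraction. A left eigenvector with an eigenvalue of modulus one would annihilate $b$, and hence every $v_k$. General position excludes this.

**Part (b).** Take a real Jordan block $A_0$ with eigenvalue $\varrho$ and a real cyclic vector $b_0$. The matrix $G=\sum_{k\ge0}A_0^kb_0(A_0^kb_0)^\top$ is positive definite. The pair $A_1=G^{-1/2}A_0G^{1/2}$, $b_1=G^{-1/2}b_0$ satisfies $A_1A_1^\top+b_1b_1^\top=I$.

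Add a top row to $(b_1\ A_1)$ to obtain $O\in SO(m+1)$, and write $O=e^X$ with $X$ real and skew-symmetric. An $O$-invariant subspace containing $e_0$ contains every $(0,A_1^kb_1)$, by induction on $k$. Hence $e_0$ is cyclic for $O$, and therefore for $X$.

Orthonormalize $e_0,Xe_0,\dots,X^me_0$. In this basis $X$ is tridiagonal, with zero diagonal and $X_{j+1,j}=-X_{j,j+1}=g_j>0$. Conjugation by $\operatorname{diag}((-i)^j)$ turns $X$ into $-i\mathsf h$. Both changes of basis fix $e_0$ and its orthogonal complement. The chain with $\tau=1$ thus has a pair $(A,b)$ similar to $(A_0,b_0)$. ∎

### A.3 Suppression of unwanted inputs

We prove Theorem 1(a). Put

$$q(u,w)=\varphi(u;\bar w,w)=\|e^{w\hat a}\psi(u)\|^2,\qquad q_0(w)=\mathbb E\,q(u,w).$$

The operator $e^{w\hat a}$ is invertible on levels $0,\dots,D$, so $q>0$. As a polynomial in $w$ and $\bar w$, the function $q$ has constant term $1$ and leading term $|c_D|^2|w|^{2D}/D!$. Neither depends on $u$.

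It follows that $q_0(w)\ge c(1+|w|)^{2D}$ for some $c>0$, and that $q-q_0$ contains only terms of total degree $1,\dots,2D-1$. Therefore

$$\left|\frac{q(u,w)}{q_0(w)}-1\right|\le C\chi(w),\qquad \chi(w)=\min\{|w|,|w|^{-1}\}. \tag{4}$$

The function $\chi$, with $\chi(0)=0$, is $1$-Lipschitz.

Fix $x\in\mathbb C^K$. By independence of the responses, there is an $\eta_0$ with $\eta_0^\top v_k=x_k$ for $k\in K$. By (R), each nonzero $v_j$ with $j\notin K$ cuts out a proper subspace of the annihilator of $\{v_k:k\in K\}$. Countably many proper subspaces cannot cover a complex vector space. We can thus choose $\eta_*$ in this annihilator such that $a_j=\eta_*^\top v_j\neq0$ for every such $j$.

Set $\eta(s)=\eta_0+e^s\eta_*$ and $w_j(s)=\eta(s)^\top v_j$. Divide $\Phi(\overline{\eta(s)},\eta(s))$ by the positive number $\prod_{j\notin K}q_0(w_j(s))$. This gives

$$R_s\prod_{k\in K}q(u_k,x_k)\in\mathcal S,\qquad R_s=\prod_{j\notin K}\frac{q(u_j,w_j(s))}{q_0(w_j(s))}. \tag{5}$$

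The factors of $R_s$ are independent and have mean one. Equation (4) and the Lipschitz bound yield

$$\log\|R_s\|_2^2\le C\sum_{j\notin K}\chi(w_j(s))^2\le C+C\sum_{j\notin K}\chi(e^sa_j)^2 .$$

For $a\neq0$, we have $\int_{\mathbb R}\chi(e^sa)^2\,ds=1$. Since $|a_j|\le Cr^j$,

$$\int_0^T\sum_{j\notin K}\chi(e^sa_j)^2\,ds\le\sum_{j\notin K}\min\{1,e^{2T}|a_j|^2\}\le C(1+T).$$

Choosing a point of each interval $[T/2,T]$ where the integrand is at most its average, we obtain a sequence $s_n\to\infty$ along which $\|R_{s_n}\|_2$ is bounded.

For each fixed $j\notin K$, either $w_j(s)=0$ for all $s$ or $|w_j(s)|\to\infty$. By Eq. (4), the corresponding factor of $R_s$ tends uniformly to one. If $h$ is a bounded function of finitely many inputs, integrating out all other inputs gives $\mathbb E[hR_{s_n}]\to\mathbb E[h]$. Such functions are dense and the norms are bounded, so $R_{s_n}\to1$ weakly in $L^2$.

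Multiplication by a bounded function preserves weak convergence, and a closed subspace is weakly closed. Equation (5) therefore implies

$$\prod_{k\in K}q(u_k,x_k)\in\mathcal S\qquad\text{for all }x\in\mathbb C^K .$$

The coefficients of this polynomial in $x$ and $\bar x$ also lie in $\mathcal S$. They are nonzero multiples of the products $\prod_{k\in K}M_{p_kq_k}(u_k)$, which span $\mathcal F_K$. ∎

### A.4 Tasks orthogonal to every observable

We prove Theorem 1(b), Corollaries 1 and 2, and Proposition 1.

**Dual functions.** On levels $0,\dots,D$, the operators $\hat a^{\dagger p}\hat a^q$ are related to the matrix units by an invertible triangular transformation. Hence $\mathcal F$ is the span of the entries of the input density matrix. For a nondegenerate encoding, $\dim\mathcal F=1+D(D+1)$. Each $M_{pp}$ is constant, so $1$ and the $M_{pq}$ with $p\ne q$ form a basis.

Write the diagonal part of $\varphi$ as

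$$\Delta(z,w)=\sum_{p=0}^DM_{pp}\frac{(zw)^p}{p!^2}=1+zN(z,w).$$

Let $\mathcal P$ be the span of $\Delta$ and the monomials $z^pw^q$ with $p\neq q$ and $p,q\le D$. Then $N\in\mathcal P$ and $N(0,0)=0$. The pairing $\mathbb E[gf]$ is nondegenerate on $\mathcal F$, so $g\mapsto\mathbb E[g\varphi]$ maps $\mathcal F$ bijectively onto $\mathcal P$.

For a finite set $T$ of ages, regard $Q\in\mathcal P^{\otimes T}$ as a polynomial in independent variables $(z_k,w_k)_{k\in T}$. There is a unique $g_Q\in\mathcal F_T$ with $\mathbb E[g_Q\prod_{k\in T}\varphi(u_k;z_k,w_k)]=Q$. Comparing coefficients gives

$$\mathbb E\Big[g_Q\prod_{k\in T}M_{p_kq_k}(u_k)\Big]=\Big(\prod_{k\in T}p_k!\,q_k!\Big)\,\Big[\prod_{k\in T}z_k^{p_k}w_k^{q_k}\Big]Q, \tag{6}$$

where the last brackets denote coefficient extraction.

Call $Q$ a *relation* if it vanishes identically after the substitution in Eq. (1). For a relation, independence gives $\mathbb E[g_Q\Phi]=0$. Hence

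$$\mathbb E[g_Qf]=0\qquad\text{for all }f\in\mathcal S. \tag{7}$$

**Theorem 1(b).** Put $z_K=\prod_{k\in K}z_k$. Suppose first that $\sum_{k\in K}\gamma_k\bar v_k=0$ with $\gamma\ne0$. Then

$$Q=z_K\sum_{k\in K}\gamma_kz_k$$

is a nonzero relation. Each $z_k$ occurs with exponent $1$ or $2$, so $Q\in\mathcal P^{\otimes K}$. By Eq. (7), the real and imaginary parts of $g_Q\in\mathcal F_K$ are orthogonal to $\mathcal S$, which contains the constants. At least one part is nonzero, and normalizing it gives the required target.

Suppose instead that $0\ne\bar v_j=\sum_{k\in K}\gamma_k\bar v_k$ for some $j\notin K$. With $\ell=\sum_{k\in K}\gamma_kz_k$, take

$$Q=z_K\Big\{\ell\big[\Delta(z_j,w_j)-\ell N(z_j,w_j)\big]-z_j\Big\}.$$

Each $z_k$, $k\in K$, occurs with an exponent between $1$ and $3\le D$. The factor at age $j$ is $\Delta$, $N$ or $z_j$. Thus $Q\in\mathcal P^{\otimes(K\cup\{j\})}$. Substitution makes $\ell=z_j$, so the square bracket becomes $1$ and $Q$ is a relation.

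At $z_j=w_j=0$, however, $Q=z_K\ell\neq0$. By Eq. (6), $g_Q$ pairs nontrivially with some function in $\mathcal F_K$. By Eq. (7), that function is not readable. ∎

**Corollary 1.** In general position, (R) holds for $|K|\le m-1$. It fails for $|K|=m$, because the span is then the whole space, and it fails for $|K|>m$ by dependence. If (R) held for all sets of $m$ ages, the memory would be in general position, which is a contradiction. Any $m+1$ responses are dependent. Theorem 1 now gives the statements about inclusions and zero capacity.

For the projection formula, $Y-\Pi_{\mathcal F_K}Y$ depends only on $u_K$ and is orthogonal to $\mathcal F_K$. The last assertion of Lemma 1 makes it orthogonal to $\mathcal S$. Since $\Pi_{\mathcal F_K}Y\in\mathcal S$, the formula follows. ∎

**Corollary 2.** Every generator of $\mathcal D_\infty$ lies in some $\mathcal F_K$ with $|K|\le2$. Corollary 1 gives sufficiency.

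Now let $m\le2$. If some $v_k$ vanishes, no function in $\mathcal S$ depends on $u_k$, so the nonconstant function $\mu(u_k)$ is not readable. Otherwise, either two responses are parallel, or $m=2$ and all responses are pairwise independent. In both cases there are $s\in\{1,2\}$ and a set $T$ of $2s$ ages such that any $s$ of their responses form a basis of the same $s$-dimensional space.

After substitution, the $\binom{2s}{s}$ products $z_B$, with $B\subset T$ and $|B|=s$, lie in a space of forms of dimension $\binom{2s-1}{s}$. They therefore satisfy a nontrivial dependence $\sum_B\gamma_Bz_B=0$.

For $j\in T\setminus B$, let $\ell_{B,j}$ be the linear form in the variables $z_k$, $k\in B$, that equals $z_j$ after substitution. Define

$$Q=\sum_B\gamma_Bz_B\prod_{j\in T\setminus B}\big[\Delta(z_j,w_j)-\ell_{B,j}N(z_j,w_j)\big].$$

In the term indexed by $B$, the exponents at ages in $B$ lie between $1$ and $s+1\le D$. Hence $Q\in\mathcal P^{\otimes T}$. Each bracket becomes $1$ after substitution, so $Q$ is a relation.

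As a polynomial in independent variables, $Q$ has lowest-degree part $\sum_B\gamma_Bz_B$. Equation (6) gives $\mathbb E[g_Q\prod_{k\in B}\overline{\mu(u_k)}]=\gamma_B$. For some $B$, this product is not readable, although its real and imaginary parts belong to $\mathcal D_\infty$. ∎

**Proposition 1.** For an informationally complete encoding, Eqs. (6) and (7) hold with $\mathcal P$ equal to all polynomials of degree at most $D$ in each variable. Let $f\in\mathcal S$ depend only on $u_K$, with $K$ finite. By Lemma 1, it has a unique expansion in the products $\prod_{k\in K}M_{p_kq_k}(u_k)$.

Consider a nonconstant monomial $h=\prod_{k\in K}z_k^{p_k}w_k^{q_k}$, and suppose that $z_l$ divides it. The case of a factor $w_l$ is symmetric. Choose a set $J$ of $m$ ages disjoint from $K$, and write $\bar v_l=\sum_{j\in J}\gamma_j\bar v_j$. Then

$$Q=\frac{h}{z_l}\Big(z_l-\sum_{j\in J}\gamma_jz_j\Big)$$

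is a relation. Equations (6) and (7) show that the coefficient of $f$ corresponding to $h$ vanishes. Only the constant term remains. ∎

### A.5 Dimension of a finite window

We prove Theorem 2. The polynomial $\Phi_L$ of Appendix A.1 has degree at most $DL$ in $\xi$ and at most $DL$ in $\eta$. Its coefficients are functions of the last $L$ inputs and span a space $V$ of dimension at most $\binom{DL+m}{m}^2$.

Let $\mathbb E_L$ denote conditioning on these inputs. Independence makes $\mathbb E_L\Phi$ a constant multiple of $\Phi_L$, so $\mathbb E_L\mathcal S\subseteq V$. For a unit vector $f\in\mathcal S$,

$$|\langle e_i,f\rangle|=|\langle\Pi_Ve_i,\mathbb E_Lf\rangle|\le\|\Pi_Ve_i\|_2 .$$

Thus $\|\Pi_{\mathcal S}e_i\|_2\le\|\Pi_Ve_i\|_2$. Bessel's inequality gives $\sum_i\|\Pi_Ve_i\|_2^2\le\dim V$. ∎

### A.6 Addressing two sets of ages

We prove Theorem 3 and Corollary 3. Use the chain of Lemma 2(b), with $\vartheta=2^{m-1}\varrho\le1/3$. As $\xi$ varies, $(z_k)$ runs bijectively through the sequences $\varrho^kP(k)$ with $\deg P<m$. The same holds for $\eta$ and $(w_k)$. All constants in this subsection depend only on $m$ and the encoding.

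**Interpolation.** Let $K=\{k_1<\dots<k_m=n\}$, and prescribe $z_{k_i}=x_i$ with $|x_i|=1$. If $\ell_i$ are the Lagrange polynomials for $K$, then

$$z_k=\sum_{i=1}^mx_i\varrho^{k-k_i}\ell_i(k).$$

For integers $a,b,c$ with $a\ne c$, we have $|b-c|/|a-c|\le1+|a-b|\le2^{|a-b|}$. For $k\notin K$ and $i<m$, this gives

$$\left|\frac{\ell_i(k)}{\ell_m(k)}\right|=\frac{|n-k|}{|k_i-k|}\prod_{j\ne i,m}\frac{|n-k_j|}{|k_i-k_j|}\le2^{(m-1)(n-k_i)}$$

and

$$2^{-(m-1)|k-n|}\le|\ell_m(k)|\le2^{(m-1)|k-n|}.$$

Relative to the term $i=m$, the remaining terms of $z_k$ have total modulus at most $\sum_{s\ge1}\vartheta^s\le1/2$.

Define $\epsilon_k=|z_k|^{-1}$ for $k<n$ outside $K$, $\epsilon_k=|z_k|$ for $k>n$, and $\epsilon_k=0$ on $K$. The preceding estimates imply

$$\epsilon_k\le2\vartheta^{|k-n|}\quad(k\ne n),\qquad\epsilon_k<1,\qquad\sum_k\epsilon_k\le6\vartheta. \tag{8}$$

These bounds are independent of $K$. For a second set $K'$ of $m$ ages, with maximum $n'\le n$, prescribe unimodular values $y_i$ for $w_k$ on $K'$. Define $\epsilon'_k$ in the same way.

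**Extraction of a product.** Choose exponents $p_k\in\{0,\dots,D\}$ for $k\in K$. Outside $K$, set $p_k=D$ for $k<n$ and $p_k=0$ for $k>n$. Define $q_k$ similarly using $K'$. Assume either that $n=n'$ or that $M_{D0}$ is a nonzero constant. Consider the readout

$$H=\operatorname*{avg}_{|x_i|=|y_i|=1}\ \Phi(\xi(x),\eta(y))\prod_kz_k^{-p_k}w_k^{-q_k}, \tag{9}$$

where the average uses normalized Haar measure.

The vectors $\xi(x)$ and $\eta(y)$ are linear in $x$ and $y$. Averaging over a common phase of $x$, and over one of $y$, retains only the part of $\Phi$ of bidegree $(\sum_kp_k,\sum_kq_k)$. Hence $H$ is a finite linear combination of moments of order at most $2D(n+1)$.

The integrand in Eq. (9) is the product of the factors

$$\Gamma_k=\varphi(u_k;z_k,w_k)\,z_k^{-p_k}w_k^{-q_k}.$$

For $k\notin K$, the factor $\Gamma_k$ is a polynomial in the small variable $z_k^{-1}$ or $z_k$, of modulus $\epsilon_k$. The same holds in $w_k$ for $k\notin K'$. Setting these small variables to zero gives a function $\Gamma_k^0$ with

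$$|\Gamma_k-\Gamma_k^0|\le C(\epsilon_k+\epsilon_k'),$$

uniformly in the input and in $x,y$.

For $k\notin K\cup K'$, the function $\Gamma_k^0$ equals $M_{DD}/D!^2$, $M_{D0}/D!$ or $1$. The middle case occurs only if $n'<n$. Each value that occurs is thus a nonzero constant, and all but finitely many equal $1$. By Eq. (8),

$$\prod_{k\notin K\cup K'}\Gamma_k/\Gamma_k^0=1+O(\vartheta).$$

There are at most $2m$ other factors. They are uniformly bounded, so replacing them by $\Gamma_k^0$ changes their product by $O(\vartheta)$. The functions $\Gamma_k^0$ at different ages involve disjoint subsets of the variables $x_i,y_i$, and their averages are $M_{p_kq_k}(u_k)/(p_k!\,q_k!)$.

Consequently, a constant multiple $\widetilde H$ of $H$ satisfies

$$\sup_{\mathbf u}\Big|\widetilde H-\prod_{k\in K\cup K'}M_{p_kq_k}(u_k)\Big|\le C\vartheta, \tag{10}$$

with $C$ independent of the ages.

**Theorem 3(a).** Take $K'=K$. Select a basis of $\mathcal F$ from the $M_{pq}$, and expand $f\in\mathcal F_K$ in the corresponding product basis. The absolute values of the coefficients sum to at most $C\|f\|_2$. Apply Eq. (10) to each term and choose $\varrho$ small enough.

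**Theorem 3(b).** By the Stone–Weierstrass theorem, $F$ is within $\varepsilon/2$ of a trigonometric polynomial whose frequencies in each variable lie in

$$\Omega=\{\pi j/2:\ j\in\mathbb Z,\ |j|\le J\}$$

for some $J$. Set $D=4J+1$. Give equal positive amplitudes to level $0$ and the $2J+1$ levels $D/2<p\le D$, and zero amplitude to all others. Put $\lambda_0=0$, and assign the elements of $\Omega$ to the upper levels so that $\lambda_D=0$.

For $D/2<p\le D$, the only pair of occupied levels at distance $p$ is $(0,p)$. Hence

$$M_{p0}(u)=\sqrt{p!}\,c_0c_p\,e^{-i\lambda_pu},\qquad M_{Dp}(u)=\sqrt{D!\,p!}\,c_Dc_p\,e^{i\lambda_pu}.$$

In particular, $M_{D0}$ is a nonzero constant.

Given $k_1<\dots<k_{2m}$, let $K'$ consist of the first $m$ ages and $K$ of the last $m$. Then $p_k=D$ on $K'$ and $q_k=0$ on $K$. The product in Eq. (10) becomes

$$\prod_{k\in K'}M_{Dq_k}(u_k)\prod_{k\in K}M_{p_k0}(u_k).$$

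Since $\Omega$ is symmetric, suitable exponents give a nonzero multiple of any character $\prod_ie^{i\omega_iu_{k_i}}$ with $\omega_i\in\Omega$. The multiple does not depend on the ages. Summing the finitely many terms of the trigonometric polynomial gives an error at most a constant times $\vartheta$, uniformly in the ages. A sufficiently small $\varrho$ makes it at most $\varepsilon/2$. For a real target, we take the real part of the readout. ∎

**Corollary 3.** If $s\le2m$, approximate $F$ in $L^2$ by a continuous function and append $2m-s$ dummy variables. The approximation error does not depend on the ages. Theorem 3(b) then gives capacities arbitrarily close to one, uniformly in the ages.

If $s\ge2m+1$, consider the $\binom Ls$ targets with ages below $L$. They are orthonormal. Indeed, for two distinct sets of ages, one can first integrate over an input belonging to only one of them. By Theorem 2, their mean capacity is at most

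$$\binom{DL+m}{m}^2\Big/\binom Ls=O(L^{2m-s}).$$

The infimum over ages is therefore zero for every reservoir in the stated class. ∎
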